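# Stagnation of Newton-GMRES away from the root and the Radon-Hurwitz numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theory of Newton-Krylov methods assumes that the inner iteration reduces the linear residual by a fixed factor. We ask whether restarted GMRES($m$) can violate this assumption at every point away from the solution. For a linear system this is impossible once $m\ge2$. For nonlinear systems in $\mathbf R^N$ the answer depends on the Radon-Hurwitz number $\rho(N)$. If a $C^1$ system has a nonsingular Jacobian and a single root, then every sphere about the root contains a point where GMRES finds the exact Newton step in at most $\rho(N)$ steps. For $N\neq8$ this is sharp. Given $m<\rho(N)$, we construct a smooth diffeomorphism with bounded Jacobian condition number on which unpreconditioned Newton-GMRES($m$) converges to the root from no starting point outside a prescribed small ball. The inner iteration starts from zero, and any number of restarts and any shortening of the steps are allowed. If $3m<2N-3$, the same can be achieved outside a small ball and one narrow cone. The bound on the condition number depends on $N$, $m$ and the prescribed tolerances.

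**Keywords:** Nonlinear systems; Inexact Newton methods; Restarted GMRES; Stagnation; Vector fields on spheres; Convex integration.

**AMS (MOS) Subject Classification:** 65H10, 65F10, 57R25.

## 1 Introduction

Brown and Saad [3] give a global convergence theory for Newton-Krylov methods applied to a system

$$F(u)=0,\qquad F:\mathbf R^N\to\mathbf R^N,\quad N\ge 2. \tag{1.1}$$

Write $J=F'$ and $f=\frac12\|F\|^2$, with the Euclidean norm. Their linesearch and trust region theorems require each Krylov subspace to contain a vector $p$ satisfying the residual condition

$$\|F(u)+J(u)p\|\le\eta\|F(u)\|,\qquad \eta<1. \tag{1.2}$$

They point out that GMRES may stagnate, so that a subspace of fixed dimension $m$ need not contain such a vector, and they suggest restarting as one remedy. This raises the question of how much of the space can be affected. Can a uniquely solvable system with a nonsingular Jacobian defeat GMRES($m$) at *every* point outside a small neighborhood of the root?

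Much is known about slow convergence for linear systems. Greenbaum, Pták and Strakoš [8] showed that any nonincreasing convergence curve occurs for some matrix and initial residual. Restarted versions were given by Vecharynski and Langou [14] and Soodhalter [13]. Zavorin, O'Leary and Elman [15] studied the initial residuals that stagnate, and Embree [6] showed how irregularly restarted GMRES depends on the initial residual. For $m\ge2$, however, no linear example can be bad for all distant starting points. A real matrix has an invariant subspace of dimension one or two, and GMRES(2) is exact for residuals in that subspace.

We show that for nonlinear systems the number two is replaced by the *Radon-Hurwitz number*

$$\rho(N)=8a+2^b,\qquad N=2^{4a+b}\cdot(\text{odd number}),\quad 0\le b\le3 .$$

If $F$ is $C^1$, with nonsingular Jacobian and a single root, and $m\ge\rho(N)$, then GMRES($m$) is exact at some point of every sphere about the root (Theorem 3.1). If $m<\rho(N)$ and $N\ne8$, there is a smooth system, with $\nabla^2f$ and $\operatorname{cond}(J)$ bounded, for which (1.2) is met at no point outside a small ball, however often GMRES($m$) is restarted (Theorem 5.1). Accepting the inaccurate steps does not help, since the outer iterates then remain near their starting point forever. For $3m<2N-3$ we obtain the same conclusions outside a ball and one narrow cone. The negative results concern exact arithmetic, no preconditioning and a zero initial guess for the inner iteration.

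The positive result follows quickly from Adams' theorem on vector fields on spheres [1], which has also been used in matrix theory to force eigenvalue crossings [7]. Most of the work is in the converse. We use Gromov's convex integration [9] while avoiding certain exceptional matrices, an idea developed in general by Martínez-Aguirre and del Pino [11]. We also use an elementary variant of the holonomic approximation of Eliashberg and Mishachev [5].

Section 2 describes the iteration. Section 3 proves the positive result, and Section 4 contains the three stages of the construction. These are applied to Newton-GMRES in Section 5, and Section 6 states what remains open.

## 2 Newton-GMRES methods

### 2.1 The iteration

Let $K(A,v,j)=\operatorname{span}\{v,Av,\dots,A^{j-1}v\}$, and fix the restart length $m\ge1$. One cycle of GMRES($m$) [12] for the matrix $A$ replaces the residual $r$ by $r-\Pi(r,A)r$, where $\Pi(r,A)$ is the orthogonal projector onto $AK(A,r,m)$. We consider outer iterations of the following form.

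**Algorithm 2.1: Newton-GMRES($m$)**

1. Choose $u_0$.
2. For $n=0,1,\dots$ do:
   - Apply restarted GMRES($m$), with zero initial guess, to $J(u_n)p=-F(u_n)$. Stop after any finite number of steps and call the result $p_n$.
   - Choose any $u_{n+1}$ with $\|u_{n+1}-u_n\|\le\|p_n\|$.

This includes backtracking from the full step and dogleg steps in the Krylov subspace.

### 2.2 Free pairs and stagnation

We call a pair $(v,A)$ *free* if $v,Av,\dots,A^mv$ are linearly independent. This is an open condition. Induction on $j$ gives

$$K(\alpha A+\beta I+va^T,v,j)=K(A,v,j)\qquad(\alpha\ne0,\ \beta\in\mathbf R,\ a\in\mathbf R^N). \tag{2.1}$$

For $v\ne0$ define

$$\mu(v,A)=\|v\|^{-2}\,(v^TAv,\dots,v^TA^mv)\in\mathbf R^m. \tag{2.2}$$

A cycle leaves the residual $v$ unchanged exactly when $\mu(v,A)=0$; compare [3, Theorem 5.1].

## 3 Points of exact termination

The sphere $S^{N-1}$ carries $\rho(N)-1$ smooth orthonormal tangent vector fields, by the construction of Hurwitz and Radon. Adams [1] proved that it does not carry $\rho(N)$ continuous ones.

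**Theorem 3.1** *Let $F$ be $C^1$ on $\mathbf R^N$, with $J$ nonsingular everywhere and exactly one zero $u_*$. Then every sphere centered at $u_*$ contains a point $u$ at which GMRES, started from zero, solves $J(u)p=-F(u)$ exactly in at most $\rho(N)$ steps.*

**Proof:** Let $m=\rho(N)$, and suppose that $(F,J)$ is free on the whole sphere. The Gram-Schmidt process gives a continuous map from the sphere to the manifold of orthonormal $(m+1)$-frames, with first vector $F/\|F\|$. Since $u_*$ is the only zero and is regular, $F/\|F\|$ has degree $\pm1$. After a reflection of the domain if necessary, it is homotopic to the identity of $S^{N-1}$.

The projection of a frame onto its first vector is a fibration, so the homotopy lifts. At its end we have $m$ orthonormal tangent fields on $S^{N-1}$, contrary to Adams' theorem.

Thus $(F,J)$ fails to be free at some point. There $K(J,F,m)$ is invariant under the nonsingular matrix $J$, and so contains $J^{-1}F$. □

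The proof uses only the continuity and nonsingularity of the matrix. It therefore also applies with any continuous nonsingular right preconditioner.

## 4 Construction of stagnating systems

From now on smooth means $C^\infty$. A map $G$ on $\mathbf R^N\setminus\{0\}$ is *self-similar* if $G(2u)=2G(u)$. Let $X$ be the compact manifold obtained by identifying $u$ with $2u$, with the length element $\|du\|/\|u\|$. Sets and functions invariant under $u\mapsto2u$, such as $G'$ and $\mu(G,G')$, are regarded as defined on $X$. Values of self-similar maps are compared on $\frac12\le\|u\|\le4$. A modification made on a small ball is always repeated, by self-similarity, on all its dilates.

### 4.1 Maps without early termination

We first construct a map $Y$ for which $(u,Y'(u))$ is free. It is built by rank-one changes of the derivative, so we need to know which such changes preserve freeness.

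**Lemma 4.1** *Let $m\le N-2$ and $\xi\ne0$. There is a semialgebraic set $E\subset\mathbf R^N\times\mathbf R^{N\times N}$, of codimension at least $3(N-1-m)$, with the following property. If $(v,A)$ is free and not in $E$, then the vectors $a$ for which $(v,A+a\xi^T)$ is not free form a finite union of affine subspaces of codimension at least two.*

**Proof:** If $\xi^TA^iv=0$ for all $i<m$, the vectors $v,\dots,A^mv$ are unaffected by $a$, and there is nothing to prove. Otherwise let $j<m$ be the first index with $\xi^TA^jv\neq0$. Put $K=K(A,v,j+1)$ and $Q=\mathbf R^N/K$.

Every class in $Q$ has a representative in $\xi^\perp$. Moreover $\xi^\perp\cap K=K(A,v,j)$, which $A$ maps into $K$. Hence

$$\bar A[x]=[Ax],\qquad x\in\xi^\perp,$$

defines a linear operator on $Q$, known in control theory as the zero dynamics.

The matrix $A_a=A+a\xi^T$ agrees with $A$ on $\xi^\perp$. Thus $A_a^iv=A^iv$ for $i\le j$, and the class of $A_a^{j+1}v$ is

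$$w=[A^{j+1}v+(\xi^TA^jv)a].$$

This is an affine function of $a$ onto $Q$. Choosing representatives in $\xi^\perp$, we find by induction that

$$K(A_a,v,j+1+i)/K=K(\bar A,w,i).$$

Consequently $(v,A_a)$ is not free exactly when $q(\bar A)w=0$ for some real monic divisor $q$ of the minimal polynomial $\pi$ of $\bar A$ with $\deg q\le m-j-1$. There are finitely many such divisors. The restriction of $\bar A$ to the range of $q(\bar A)$ has minimal polynomial $\pi/q$. If $\deg\pi\ge m-j+1$, each $q(\bar A)$ therefore has rank at least two, which gives the required conclusion.

Let $E$ consist of the free pairs for which $j$ is defined and $\deg\pi\le m-j$. For these pairs $\dim Q-\deg\pi\ge e$, where $e=N-1-m$. The complex matrices with Jordan block sizes $n_1(\lambda)\ge n_2(\lambda)\ge\cdots$ and unspecified distinct eigenvalues $\lambda$ form a set of codimension

$$\sum_\lambda\big(n_1(\lambda)+3n_2(\lambda)+5n_3(\lambda)+\cdots-1\big);$$

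see [2]. Since $\dim Q-\deg\pi=\sum_\lambda\sum_{i\ge2}n_i(\lambda)$, the exceptional operators $\bar A$ have codimension at least $3e$. The same bound holds for the real ones.

Now fix $j$ and the vectors $v,Av,\dots,A^jv$, which account for at most $N(j+1)$ parameters. The compatible matrices $A$ form an affine space of dimension $N(N-j)$, on which $A\mapsto\bar A$ is an affine surjection. Hence $\dim E\le N^2+N-3e$. □

The next statement is the basic lemma of convex integration. See [9, §2.4], or [4] for the smooth relative form used here.

**Lemma 4.2** *Let $\Omega\subset\mathbf R^N\times\mathbf R^N$ be open, with fibers $\Omega_u$. Let $b$ be smooth, with $b(u)\in\Omega_u$ for all $u$, and let $b$ vanish near a compact set $S$. Assume that, for each $u$, zero lies in the convex hull of the component of $\Omega_u$ containing $b(u)$. Then there is a smooth $\gamma(u,t)\in\Omega_u$, of period one and mean zero in $t$, which vanishes for $u$ near $S$.*

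**Proposition 4.3** *Let $3m<2N-3$. Let $C\subset X$ be the complement of an open circular cone about a ray, or let $C=X$ and $m<\rho(N)$. Then there is a smooth self-similar map $Y$ such that $(u,Y'(u))$ is free for all $u\in C$.*

**Proof:** A punctured sphere is parallelizable. In both cases, therefore, there are smooth orthonormal fields $e_0=u/\|u\|,e_1,\dots,e_m$ near $C$. Extend $\sum_{i=1}^m e_ie_{i-1}^T$ from $C$ to a smooth matrix field $A$ on $X$. Then $(u,A(u))$ is free on $C$. Using a partition of unity, write

$$A=Y'+\sum_l b_l\xi_l^T \tag{4.1}$$

with $Y=0$. Here the sum is finite, each $\xi_l$ is a coordinate vector, and each $b_l$ is supported in the interior of a small closed ball and its dilates. We remove the terms of the sum one at a time, changing $Y$ and $A$ but keeping $(u,A(u))$ free on $C$.

Let $b\xi^T$ be the next term, $B$ its ball, and $E$ the set in Lemma 4.1. Since $3(N-1-m)>N$, we have $\dim E<N^2$. Hence

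$$\{M-A(u):\ (u,M)\in E,\ u\in B\}$$

has measure zero in $\mathbf R^{N\times N}$. Choose a small matrix $P$ outside this set, and add $\chi(u)Pu$ to $Y$, where $\chi$ is a cutoff equal to one near $B$. The new field $A$ in (4.1) still gives free pairs on $C$, and $(u,A(u))\notin E$ on $B$.

For $u\in B\cap C$, let $\Omega_u$ be the set of $a$ such that $(u,A(u)+(a-b(u))\xi^T)$ is free. For all other $u$ let $\Omega_u=\mathbf R^N$. The set $\Omega$ is open. By Lemma 4.1 each fiber is connected and has convex hull $\mathbf R^N$. Apply Lemma 4.2 with $S=\partial B$, and add to $Y$ on $B$ the function

$$\tau\int_0^{\xi^Tu/\tau}\gamma(u,t)\,dt .$$

It vanishes near $\partial B$. Since $\gamma$ has mean zero, its derivative is $\gamma(u,\xi^Tu/\tau)\xi^T+O(\tau)$.

Now delete $b\xi^T$ from (4.1). On $B\cap C$ the resulting pairs are within $O(\tau)$ of a compact set of free pairs, so they are free for small $\tau$. When all terms have been removed, $A=Y'$. □

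**Example:** The following explicit maps have $(u,Y'(u))$ free on all of $X$. For $N=2$ and $m=1$, take $Y$ to be rotation by a right angle. For $N$ divisible by four and $m\le3$, regard $u$ as a vector of quaternions and put

$$Y(u)=u\,q(\log\|u\|),\qquad q(s)=\mathbf i\cos\nu s+\mathbf j\sin\nu s,\qquad \nu=2\pi/\log2 .$$

For a quaternion $x$ we have $Y'(u)(ux)=u\,(xq+(\operatorname{Re}x)q')$. After an automorphism of the quaternions we may assume $q=\mathbf i$ and $q'=\nu\mathbf j$. The first four Krylov vectors are then $u$ times

$$1,\qquad \mathbf i+\nu\mathbf j,\qquad -1-\nu\mathbf k,\qquad -\mathbf i-2\nu\mathbf j,$$

and these are linearly independent.

### 4.2 Walls of stagnation

Next we arrange exact stagnation on a set that cuts $C$ into small cells. Call a subset of $X$ an *$\epsilon$-dust* if it is a finite union of pairwise disjoint compact sets of diameter less than $\epsilon$.

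**Lemma 4.4** *Let $\beta$ be a smooth one-form on $X$ that annihilates the radial direction, and let $\epsilon,\sigma>0$. There are a smooth function $h$ on $X$ and an $\epsilon$-dust $D$ such that $|h(y)|\le\sigma$ and $|h'(y)y|\le\sigma$ everywhere, and $\|dh-\beta\|\le\sigma$ outside $D$.*

**Proof:** The form $\beta$ is a sum of $N$ terms $b\,dx$, where $x$ is a coordinate of $y/\|y\|$. Consider one term. Take a partition of unity $\chi_1,\dots,\chi_L$ with supports of diameter less than $\epsilon$. Let $s$ be smooth and of period one, with $s'=1$ except within $1/(3L)$ of the integers. Put

$$h=\tau\sum_l\chi_l\,b\,s(x/\tau-l/L).$$

Then

$$dh=\sum_l\chi_l\,b\,s'(x/\tau-l/L)\,dx+O(\tau),$$

so $h$ and its radial derivative are $O(\tau)$. Also $dh=b\,dx+O(\tau)$ outside the sets

$$\operatorname{supp}\chi_l\cap\{\operatorname{dist}(x/\tau-l/L,\mathbf Z)\le1/(3L)\}.$$

These sets are pairwise disjoint, and so form an $\epsilon$-dust.

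If $D$ is an $\epsilon$-dust and $\epsilon'$ is small enough, the union of $D$ with any $\epsilon'$-dust is again an $\epsilon$-dust. Indeed, each new piece meets at most one old piece and can be attached to it. We may therefore treat the $N$ terms successively, with finer and finer dusts, and add the resulting functions. □

The following lemma turns approximate stagnation into exact stagnation on one face. Its proof is in the Appendix. A function is *flat* on a set if it vanishes there with all its derivatives.

**Lemma 4.5** *Let $\mathcal M$ be a compact set of triples $(y,A,\xi)$ with $A$ nonsingular, $\|\xi\|=1$, $\xi^Ty\ne0$ and $\mu(y,A)=0$. There are $\sigma_0,c_0>0$ such that the following holds.*

*Let $(y,A,\xi)\in\mathcal M$, and let $P$ be a compact convex polytope in a hyperplane normal to $\xi$. Let $G$ be smooth near $P$, with $(G,G')$ within $\sigma_0$ of $(y,A)$ on $P$. Suppose that $\|\mu(G,G')\|\le\sigma$ on $P$, where $\sigma>0$, and that near $P$ the function $\mu(G,G')$ is flat on a finite union $Z$ of polytopes. Then there is a smooth $w$, supported in any prescribed neighborhood of $P$ and flat on $Z$, such that $\|w\|_{C^1}\le c_0\sigma$ and $\mu(G+w,G'+w')$ is flat on $P$.*

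**Proposition 4.6** *Let $C\subset X$ be compact, and let $Y$ be smooth and self-similar, with $(u,Y'(u))$ free on $C$. For every $\epsilon>0$ there are a smooth self-similar map $G$ and a closed set $Z\subset X$ such that:*

*(i) $G$ is joined to the identity by a smooth family of self-similar maps without zeros and with nonsingular Jacobians;*

*(ii) $(G,G')$ is free on $C$;*

*(iii) $\mu(G,G')=0$ on $Z$;*

*(iv) every connected subset of $C\setminus Z$ has diameter less than $\epsilon$.*

**Proof:** *A first map.* Let $G_0(u)=u+tY(u)$, with $t>0$ small. Then $tY$, extended by zero at the origin, has a small Lipschitz constant, so $G_0$ induces a diffeomorphism of $X$. By (2.1), $(G_0,G_0')$ is free exactly when $(u+tY,Y')$ is free. For small $t$ this holds on a compact neighborhood $C'$ of $C$.

*Approximate stagnation.* Write $y=G_0(u)$. For $u$ near $C'$, let $\omega$ be the row vector of least norm with

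$$\omega y=1,\qquad \omega(G_0')^iy=0\quad(1\le i\le m).$$

It is a smooth function of $y$. The form $\beta=\omega-y^T/\|y\|^2$ annihilates $y$, and we extend it from $G_0(C')$ to $X$ by a cutoff. On $C'$ define the *model pair*

$$(y,\hat J),\qquad \hat J=(I+y\beta)G_0'.$$

The matrix $\hat J$ is nonsingular because $\beta y=0$. By (2.1) it has the same Krylov subspaces from $y$ as $G_0'$. Since $y^T\hat J=\|y\|^2\omega G_0'$, the model pair is free and satisfies $\mu(y,\hat J)=0$.

Let $\sigma\in(0,\frac12)$ be small, as specified below. Take $h$ from Lemma 4.4, with a dust so fine that its preimage $D$ under $G_0$ is an $\epsilon$-dust. Put

$$G_1(u)=e^{h(y)}y,\qquad\text{so that}\qquad G_1'=e^{h(y)}(I+yh'(y))G_0'.$$

This Jacobian is nonsingular because $1+h'(y)y>0$. By (2.1), $(G_1,G_1')$ is free on all of $C'$. On $C'\setminus D$ it is within $c\sigma$ of the model pair, with $c$ independent of $\sigma$.

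*The walls.* Choose a maximal $\tau$-separated subset of $X$. Keep those of its points $z$ that are within $\tau$ of $C$ and farther than $4\sqrt N\tau$ from $D$. About each, place a Euclidean cube with side $4\tau\|z\|$ and a main diagonal parallel to $G_0(z)$. Let $Z$ be the union of the boundaries of these cubes.

For small $\tau$, each cube contains the closed $\tau$-ball about its center in its interior and lies in the $3\sqrt N\tau$-ball. In particular it lies in the interior of $C'\setminus D$. Each point of $C$ not covered by a cube is within $5\sqrt N\tau$ of $D$. A connected set disjoint from $Z$ either lies in one cube or misses them all. This proves (iv) for small $\tau$.

*Exact stagnation.* For small $\tau$, the unit normal $\xi$ of each face satisfies

$$|\xi^Ty|\ge\|y\|/(2\sqrt N)$$

on that face. The model pairs, together with all unit vectors obeying this inequality, form a compact set $\mathcal M$ independent of $\sigma$ and $\tau$. By a volume count, the number of faces meeting a given face is bounded in terms of $N$. The faces can thus be divided into $n_0=n_0(N)$ families, each pairwise disjoint.

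Treat the families in turn. Apply Lemma 4.5 to each face of the current family, using the model pair at its center and disjoint supports in $C'\setminus D$. The corrections are flat on the faces already treated, so $\mu$ remains flat there.

Suppose that the distance from the model pair on $C'\setminus D$ is at most $\sigma'$ before a round. Then $\mu=O(\sigma')$ there, so the distance is at most $c_1\sigma'$ after the round, with $c_1\ge1$ independent of $\sigma$ and $\tau$. We choose $\sigma$ so that $c_1^{n_0}c\sigma<\sigma_0/2$, and so that every pair within $c_1^{n_0}c\sigma$ of a model pair is free and has a nonsingular matrix. We then choose $h$, and finally $\tau$, requiring also that the model pair vary by less than $\sigma_0/2$ on each cube. All $n_0$ rounds can now be carried out, and the resulting map $G$ satisfies (ii) and (iii).

For (i), pass linearly from the identity to $G_0$, then through $e^{\lambda h(y)}y$, $0\le\lambda\le1$, to $G_1$, and then linearly to $G$. The last segment changes the map only where both ends are close to the model pair. Reparametrizing makes the family smooth. □

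### 4.3 The effect of restarting

By (2.1), scaling the equation in the direction of the residual leaves the Krylov subspaces unchanged. It does change the convergence curve, a freedom familiar from constructions such as [8]. We use it to stall all cycles at once.

**Lemma 4.7** *Let $\mathcal K$ be a compact set of free pairs $(\theta,A)$ with $\|\theta\|=1$ and $A$ nonsingular. Put $A_\delta=A-(1-\delta)\theta\theta^TA$. There are $c,\delta_0>0$ such that, for $(\theta,A)\in\mathcal K$ and $0<\delta\le\delta_0$, every iterate $x$ of restarted GMRES($m$) for $A_\delta x=\theta$, started from zero, satisfies*

$$\|x\|\le c\,\delta\,\|\mu(\theta,A)\|. \tag{4.2}$$

**Proof:** All constants and neighborhoods below are uniform on $\mathcal K$. By (2.1), $(\theta,A_0)$ is free. Hence, for $(r,B)$ near $(\theta,A_0)$, the matrix $[Br,\dots,B^mr]$ has its smallest singular value bounded below. It follows that $\Pi(r,B)$ is smooth there and that $B$ is bounded below on $K(B,r,m)$.

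Since $\theta^TA_0=0$, we have $\Pi(r,A_0)\theta=0$ for all $r$ near $\theta$. The derivative of $\Pi(r,B)s$ with respect to $r$ thus vanishes at $(r,s,B)=(\theta,\theta,A_0)$. Choose $\gamma>0$ so that its norm is at most $\frac12$ whenever $r$ and $s$ are within $\gamma$ of $\theta$ and $B$ is within $\gamma$ of $A_0$.

Take $B=A_\delta$. Let $r_k$ be the residual after $k$ cycles, and put $d_k=r_k-r_{k+1}=\Pi(r_k,B)r_k$. Because $\Pi(r_k,B)r_{k+1}=0$, the mean value theorem gives

$$\|d_{k+1}\|=\|(\Pi(r_{k+1},B)-\Pi(r_k,B))\,r_{k+1}\|\le\tfrac12\|d_k\| \tag{4.3}$$

as long as $r_k$ and $r_{k+1}$ are within $\gamma$ of $\theta$.

Next, $\theta^TA_\delta^i\theta=\delta\,\theta^TAA_\delta^{i-1}\theta$, and $A_\delta^{i-1}\theta$ is a combination of $\theta,\dots,A^{i-1}\theta$ with bounded coefficients. Therefore $\|d_0\|\le c\delta\|\mu(\theta,A)\|$. For small $\delta$ we have $2\|d_0\|\le\gamma$, so (4.3) holds for all $k$ by induction, and $\sum_k\|d_k\|\le2\|d_0\|$.

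The correction $z$ made during all or part of the cycle starting at $r_k$ lies in $K(B,r_k,m)$ and satisfies $\|Bz\|\le\|d_k\|$. Thus $\|z\|\le c\|d_k\|$, and summation gives (4.2). □

## 5 Application to Newton-GMRES

**Theorem 5.1** *Let $0<\epsilon<1$ and $m\ge1$, and assume one of the following.*

*(A) Either $N\ne8$ and $m<\rho(N)$, or $N=8$ and $m\le4$. In this case let $U=\{u:\|u\|\ge\epsilon\}$.*

*(B) $3m<2N-3$. In this case let $U$ be the set of $u$ with $\|u\|\ge\epsilon$ that make an angle at least $\epsilon$ with a fixed ray from the origin.*

*Then there is a smooth diffeomorphism $F$ of $\mathbf R^N$, with $F(0)=0$ and with $J$, $\operatorname{cond}(J)$ and $\nabla^2f$ bounded, such that:*

*(a) For every $u\in U$, every iterate $p$ of restarted GMRES($m$) for $J(u)p=-F(u)$, started from zero, satisfies*

$$\|F(u)+J(u)p\|\ge(1-\epsilon)\|F(u)\|.$$

*(b) For every $u_0\in U$, every sequence generated by Algorithm 2.1 satisfies*

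$$\|u_n-u_0\|\le\epsilon\|u_0\|\qquad\text{for all }n.$$

**Proof:** In case (A) let $C=X$. In case (B) let $C$ be the complement of the open cone of half-angle $\epsilon/2$ about the ray.

In case (B), Proposition 4.3 supplies a map $Y$ with $(u,Y'(u))$ free on $C$. In case (A), $N$ is even, and the Example covers $N=2,4$. For $N=6,8$ the inequality $3m<2N-3$ is immediate, and for $N>8$ it follows from $m\le\rho(N)-1\le N/2$. So $Y$ exists in this case too. Take $G$ and $Z$ from Proposition 4.6, with $\epsilon'=\epsilon/8$ in place of $\epsilon$.

*Definition of $F$.* Let $G^\lambda$, $0\le\lambda\le1$, be the family in Proposition 4.6(i). Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put

$$H(u)=G^{\lambda(u)}(u),\qquad \lambda(u)=\chi(T^{-1}\log\|u\|),\qquad H(0)=0.$$

Then $H$ is the identity near the origin and equals $G$ for large $u$. Its Jacobian differs from $(G^\lambda)'$ by $O(1/T)$, so it is nonsingular for large $T$. Also $\|H(u)\|$ is comparable to $\|u\|$. Thus $H$ is a proper local diffeomorphism of $\mathbf R^N$, and hence a diffeomorphism. Both $H'$ and its inverse are bounded, and $H''=O(1/\|u\|)$ at infinity.

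For $0<\delta<1$ define the diffeomorphism

$$F=(1+\|H\|^2)^{(\delta-1)/2}H.$$

With $\theta=H/\|H\|$ we have

$$J=(1+\|H\|^2)^{(\delta-1)/2}\big(I-(1-\delta_u)\theta\theta^T\big)H',\qquad \delta_u=\frac{1+\delta\|H\|^2}{1+\|H\|^2}\in[\delta,1].$$

So $J$ and $\operatorname{cond}(J)$ are bounded. Further, $f=\psi\circ H$, where $\psi$ has a bounded Hessian and $\nabla\psi(y)=O(\|y\|)$. Hence $\nabla^2f$ is bounded.

*The inner iteration.* Choose $R=R(\delta)$ so that $H=G$ and $\delta_u\le2\delta$ for $\|u\|\ge R$. At such points the Newton equation reads $A_{\delta_u}p=-\|G\|\theta$, with $A=G'$. For $u\in C$ with $\|u\|\ge R$, and $\delta$ small, Lemma 4.7 gives

$$\|p\|\le c\,\delta\,\|G(u)\|\,\|\mu(G(u),G'(u))\|$$

for every GMRES iterate, with $c$ independent of $\delta$. The function $\mu(G,G')$ is smooth on the compact manifold $X$ and vanishes on $Z$. Its norm is therefore at most a constant times $\min\{1,\operatorname{dist}(u,Z)/\|u\|\}$, where the distance is Euclidean. Fixing $\delta$ small enough, we obtain

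$$\|Jp\|\le\epsilon\|F\|,\qquad \|p\|\le\tfrac12\min\{\operatorname{dist}(u,Z),\ \epsilon'\|u\|\}. \tag{5.1}$$

The first inequality gives the estimate in (a) at these points.

*The outer iteration.* Let $\|u_0\|\ge2R$, and in case (B) let $u_0$ make an angle at least $\epsilon$ with the ray. The ball of radius $2\epsilon'$ about $u_0$ in $X$ lies in $C$. It lifts to a ball about $u_0$ for the length element $\|du\|/\|u\|$, on which $\|u\|\ge R$.

If $u_0\in Z$, all steps vanish. Otherwise, suppose that the polygon through $u_0,\dots,u_n$ avoids $Z$ and lies within $\epsilon'$ of $u_0$ in this metric. By (5.1), its next segment avoids $Z$ and stays within $2\epsilon'$ of $u_0$. The extended polygon is then a connected subset of $C\setminus Z$, so by Proposition 4.6(iv) it too lies within $\epsilon'$ of $u_0$. By induction,

$$\|u_n-u_0\|\le(e^{\epsilon'}-1)\|u_0\|\le\epsilon\|u_0\|\qquad\text{for all }n.$$

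Replacing $F(u)$ by $F(2Ru/\epsilon)$ only rescales the steps, and gives (a) and (b) on $U$. □

For these systems $\nabla f$ is Lipschitz continuous and the sublevel sets of $f$ are compact. By [3, Corollary 3.10], the backtracking method of that paper converges to the root from every starting point if (1.2) is enforced, for instance by full GMRES. The failure is thus due entirely to the restart length.

Taking $\epsilon<1-\eta$ in Theorem 5.1 and using Theorem 3.1, we obtain an exact threshold.

**Corollary 5.2** *Let $N\ge2$, $N\ne8$, $m\ge1$ and $0\le\eta<1$. The following are equivalent:*

*(i) $m\ge\rho(N)$.*

*(ii) For every smooth diffeomorphism $F$ of $\mathbf R^N$ with bounded $\operatorname{cond}(J)$, the set of points at which restarted GMRES($m$), started from zero, eventually satisfies (1.2) is unbounded.*

One might try to avoid the walls by making GMRES stagnate exactly at all distant points. A nonsingular skew-symmetric matrix does this for $m=1$. For $m\ge2$ it cannot be done, so the factor $1-\epsilon$ in Theorem 5.1(a) cannot be replaced by one in case (A).

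**Proposition 5.3** *If $F$ is a $C^2$ diffeomorphism of $\mathbf R^N$, then every level set $\{f=c\}$, $c>0$, contains a point at which GMRES(2) does not stagnate.*

**Proof:** The level set is a compact hypersurface with normal $J^TF$. If $F^TJF\neq0$ somewhere on it, we are done. Otherwise $F$ is tangent to it, and the flow of $\dot u=F(u)$ preserves it. At a point $u$ of the level set farthest from the origin,

$$0\ge\frac{d^2}{dt^2}\,\frac{\|u\|^2}{2}=\|F\|^2+u^TJF,$$

so $u^TJF\ne0$. At this point $J^TF$ is a nonzero multiple of $u$. Hence $F^TJ^2F\ne0$. □

## 6 Conclusion

For $N\ne8$, the least restart length that guarantees the residual condition at some arbitrarily distant points is $\rho(N)$. Below this length, Newton-GMRES can fail from every starting point outside a small ball, although the same system is solved globally with accurate inner iterations. At or above it, exact Newton steps occur on every sphere about the root, but as long as $3m<2N-3$ all successful starting points can still be confined to a small ball and one narrow cone.

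The cases $N=8$, $m=5,6,7$, are left open. We have not estimated the condition numbers of the examples, which depend on $N$, $m$ and $\epsilon$ and may be very large. Theorem 5.1(b) rests on exact stagnation on the walls, and we do not claim that it survives perturbation of $F$. Finally, Theorem 3.1 provides exact steps but not a convergent sequence of them. We do not know whether, for $m\ge\rho(N)$, a descent method based on GMRES($m$) must converge from some arbitrarily distant starting points.

## Appendix

**Proof of Lemma 4.5:** Fix $(y,A,\xi)\in\mathcal M$. The row vectors $y^TA^l$, $0\le l<m$, are independent. Indeed, in a nontrivial linear relation we could cancel the lowest power of $A$ and multiply on the right by $y$. Since $\mu(y,A)=0$, this would make the lowest nonzero coefficient vanish.

The derivative of $y^T(A+a\xi^T)^iy$ with respect to $a$, at $a=0$, is

$$\sum_{l=0}^{i-1}(\xi^TA^ly)\,y^TA^{i-1-l}.$$

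For $i=1,\dots,m$ these are triangular combinations of the independent rows above, with diagonal coefficient $\xi^Ty\ne0$. So the derivative of $a\mapsto\mu(y,A+a\xi^T)$ is onto. Let $T$ be its pseudoinverse.

By the implicit function theorem, for $(\tilde y,\tilde A)$ within $2\sigma_0$ of $(y,A)$ there is a smooth function $\zeta(\tilde y,\tilde A)\in\mathbf R^m$ with

$$\mu(\tilde y,\tilde A+T\zeta\xi^T)=0,\qquad\|\zeta\|\le c\,\|\mu(\tilde y,\tilde A)\|. \tag{A.1}$$

By compactness, $\sigma_0$ and $c$ can be chosen to depend only on $\mathcal M$.

Consider the Cauchy problem for an $\mathbf R^m$-valued function $v$,

$$\partial_\xi v=\zeta\big(G+Tv,\ G'+Tv'(I-\xi\xi^T)\big),\qquad v=0\ \text{ on the hyperplane of }P. \tag{A.2}$$

The right side involves only tangential derivatives of $v$. Repeated differentiation in the direction $\xi$ therefore determines all normal derivatives of $v$ as smooth functions on the hyperplane near $P$. Borel's lemma gives a smooth $v$ with these derivatives. It satisfies (A.2) to infinite order on $P$, so $\mu(G+Tv,G'+Tv')$ is flat on $P$. Also $v=0$ and $\|v'\|\le c\sigma$ on $P$.

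At a point of $P\cap Z$, the function $\zeta(G,G')$ is flat by (A.1). The zero series is then a formal solution of (A.2) at that point. Since the formal solution is unique, $v$ is flat on $P\cap Z$.

We now use Łojasiewicz's gluing theorem [10, Chapters I and IV]. For two compact polyhedra it states that, if two smooth functions agree to infinite order on their intersection, then some smooth function agrees to infinite order with the first function on the first polyhedron and with the second on the second. Applied to $Tv$ on $P$ and zero on $Z$, it gives a smooth $w_0$ that is flat on $Z$, with $w_0-Tv$ flat on $P$.

Let $\chi_\tau$ be a cutoff equal to one near $P$, supported within distance $\tau$ of $P$, and with $\|\chi_\tau'\|\le c/\tau$. On its support, for small $\tau$, we have $\|w_0'\|\le c\sigma$ and $\|w_0\|\le c\sigma\tau$, with $c$ depending only on $\mathcal M$ and $N$. Thus $w=\chi_\tau w_0$ has all the required properties. □

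## References

[1] J. F. Adams, *Vector fields on spheres,* Ann. of Math., 75 (1962), pp. 603-632.

[2] V. I. Arnold, *On matrices depending on parameters,* Russian Math. Surveys, 26 (1971), pp. 29-43.

[3] P. N. Brown and Y. Saad, *Globally convergent techniques in nonlinear Newton-Krylov algorithms,* RIACS Technical Report 89.57, NASA Ames Research Center, 1989.

[4] F. van Doorn, P. Massot and O. Nash, *Formalising the h-principle and sphere eversion,* Proceedings of Certified Programs and Proofs, ACM, 2023.

[5] Y. Eliashberg and N. Mishachev, *Introduction to the h-Principle,* American Mathematical Society, Providence, 2002.

[6] M. Embree, *The tortoise and the hare restart GMRES,* SIAM Review, 45 (2003), pp. 259-266.

[7] S. Friedland, J. W. Robbin and J. H. Sylvester, *On the crossing rule,* Comm. Pure Appl. Math., 37 (1984), pp. 19-37.

[8] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES,* SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465-469.

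[9] M. Gromov, *Partial Differential Relations,* Springer, Berlin, 1986.

[10] B. Malgrange, *Ideals of Differentiable Functions,* Oxford University Press, 1966.

[11] J. Martínez-Aguirre and Á. del Pino, *Convex integration with avoidance and hyperbolic (4,6) distributions,* arXiv:2112.14632, 2021.

[12] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems,* SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856-869.

[13] K. M. Soodhalter, *Admissible and attainable convergence behavior with stagnation mirroring in restarted (block) GMRES,* arXiv:2509.17077, 2025.

[14] E. Vecharynski and J. Langou, *Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles,* Numer. Linear Algebra Appl., 18 (2011), pp. 499-511.

[15] I. Zavorin, D. P. O'Leary and H. Elman, *Complete stagnation of GMRES,* Linear Algebra Appl., 367 (2003), pp. 165-183.
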